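# How much can a shrunken parameter count? Worst-case degrees of freedom of sparse factorial Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for $\ell_1$-penalized Gaussian graphical models usually charge one degree of freedom per non-zero parameter. It has been suggested that a shrunken parameter should be charged less. We show that it can count for far more, and we bound the worst case from both sides. Consider the lag-one factorial model with unit effects, with $p$ genes, $T$ time points, $N$ replicates and variances at most one. For a fixed tuning parameter $\rho\le 1/200$, large $p$ and $N\gtrsim\rho^{-2}\log p$, the largest ratio of the generalized degrees of freedom to the expected number of non-zero parameters has order $T\min(p,\sqrt N)$, up to a factor $\sqrt{\log p}$. When $N\ge p^2$ its order is exactly $pT$. When $\rho$ is a large multiple of $\sqrt{\log p/N}$ and $\log p\lesssim N\le\sqrt p$, its order is $NT$, up to the same logarithmic factor. In particular, a graphical lasso with $O(p)$ non-zero entries can have order $p^2$ degrees of freedom. Under general equality constraints on $K$ variables, five parameters can carry order $K^2$ degrees of freedom in large samples, which is the largest order possible.

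## 1 Introduction

A gene regulatory network estimated by penalized likelihood depends on a tuning parameter, which is commonly chosen by an information criterion. Such a criterion needs a measure of the complexity of the fit. For Gaussian graphical models the usual measure is the number of non-zero parameters (Yuan and Lin, 2007). The quantity that removes the optimism of the observed likelihood is instead the covariance penalty of Efron (1986, 2004), also called the generalized degrees of freedom.

For the lasso in Gaussian linear regression the two agree in expectation (Zou et al., 2007; Tibshirani and Taylor, 2012). Degrees of freedom need not decrease with regularization (Kaufman and Rosset, 2014). They can exceed the count when a procedure searches over subsets (Tibshirani, 2015), and they can be arbitrarily large for projections onto non-convex sets (Janson et al., 2015). For penalized likelihoods there are large-sample trace formulas (Konishi and Kitagawa, 1996; Ninomiya and Kawano, 2016), and computable approximations have been developed for graphical models (Abbruzzo et al., 2014; Vujačić et al., 2015). We are not aware of an earlier determination of how far the covariance penalty of a penalized graphical model can exceed the count.

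Vinciotti et al. (2016) raise this issue for the structured graphical lasso (sglasso), their estimator for models with equality constraints such as the factorial Gaussian graphical model (fGGM) of Wit and Abbruzzo (2015). They define its generalized degrees of freedom, suggest that a shrunken parameter is probably worth less than a free one, and leave the size of the discount open.

In this paper we show that there need not be a discount, and that the excess can grow linearly with the number of genes and with the number of time points. This happens although the model is correctly specified and the objective is strictly convex. The reason is that shrinking the entries of a concentration matrix can make the fitted variance of a linear combination of genes much smaller than its true variance.

In Section 2 we define the two measures of complexity and give a simple example. In Section 3 we derive finite-sample bounds for general equality constraints. Section 4 contains the main result, which bounds the worst-case ratio for the fGGM and for the ordinary graphical lasso.

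## 2 Degrees of freedom of the sglasso estimator

### 2.1 Gaussian graphical models with equality constraints

Let $y_1,\dots,y_N$ be independent $K$-dimensional normal vectors with mean zero, covariance matrix $\Sigma^\star$ and concentration matrix $\Theta^\star$. Let $S=N^{-1}\sum_i y_iy_i^\top$. For symmetric matrices we write $\langle X,X'\rangle=\mathrm{tr}(XX')$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. The letters $c$ and $C$ denote positive absolute constants.

A model is the span $\mathcal L$ of symmetric zero-one matrices $T_1,\dots,T_M$ with disjoint supports (Højsgaard and Lauritzen, 2008). We assume that $\mathcal L$ contains $I$ and $\Theta^\star$. For $\rho>0$, the sglasso estimator $\hat\Theta=\sum_m\hat\theta_mT_m$ minimizes
$$F_S(\Theta)=\langle S,\Theta\rangle-\log\det\Theta+\rho\|\Theta\|_1$$
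over the positive definite elements of $\mathcal L$. The scale of $\rho$ is the one used in the proofs of Vinciotti et al. (2016), and the diagonal is penalized as it is there.

By the *fGGM* we mean the model with unit effects at lags zero and one, which they use in their simulations and their application. Here $K=pT$ and $\Theta$ is block tridiagonal. Its diagonal blocks all equal one symmetric $p\times p$ matrix $A$, and its superdiagonal blocks all equal one matrix $B$. Thus $M\le 2p^2$. For $T=1$ the estimator is the graphical lasso (Friedman et al., 2008).

Let $\bar X$ be the orthogonal projection of $X$ onto $\mathcal L$, which averages the entries over the support of each $T_m$. A positive definite $\Theta\in\mathcal L$ minimizes $F_S$ if and only if
$$\overline{\Theta^{-1}-S}=\rho Z,\qquad \|Z\|_{\max}\le1,\qquad z_{ij}=\mathrm{sign}\,\theta_{ij}\ \text{ whenever }\theta_{ij}\ne0. \tag{1}$$
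Taking the inner product with $\hat\Theta$ gives
$$\langle S,\hat\Theta\rangle+\rho\|\hat\Theta\|_1=K. \tag{2}$$

### 2.2 Two measures of complexity

The parameter count and the generalized degrees of freedom are
$$\mathrm{df}_1=|\{m:\hat\theta_m\neq0\}|,\qquad \mathrm{gdf}=\frac N2\,E\langle\hat\Theta,\Sigma^\star-S\rangle .$$
Neither $E\,\mathrm{df}_1$ nor gdf changes when $\Sigma^\star$ and $\rho$ are multiplied by the same number. We may therefore construct examples with $\rho=1$ and rescale them afterwards.

Let $\Theta_0$ be the minimizer of $F_{\Sigma^\star}$, and let $W=\Theta_0^{-1}$ be the corresponding fitted covariance matrix. Suppose that (1) holds at $S=\Sigma^\star$ with $|z_{ij}|<1$ wherever $\Theta_0$ vanishes. Let $X_1,\dots,X_s$ be a basis of the span of the active $T_m$, orthonormal for the inner product $\mathrm{tr}(WXWX')$.

By the implicit function theorem, $\hat\Theta$ has constant support and is smooth near $S=\Sigma^\star$, with derivative $-\sum_b\langle X_b,\cdot\rangle X_b$ at that point. It is bounded by (2). Since $\mathrm{var}\langle X,S\rangle=2\,\mathrm{tr}(\Sigma^\star X\Sigma^\star X)/N$, a Taylor expansion gives the familiar trace formula (compare Konishi and Kitagawa, 1996)
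$$\lim_{N\to\infty}E\,\mathrm{df}_1=s,\qquad \lim_{N\to\infty}\mathrm{gdf}=\sum_{b=1}^s\mathrm{tr}(\Sigma^\star X_b\Sigma^\star X_b). \tag{3}$$

If $\Sigma^\star\preceq W$, every term is at most one, and shrinkage does give a discount. Suppose instead that the active span contains a matrix $xx^\top$ with
$$x^\top Wx=1,\qquad x^\top\Sigma^\star x=\lambda. \tag{4}$$
Then we may take $X_1=xx^\top$, and the limit of gdf is at least $\lambda^2$.

### 2.3 A simple example

Take $\rho=1$ and impose no constraints. There are $k\ge3$ hub genes and one target gene for each pair of hubs, so that $K=k(k+1)/2$. Put $\Pi=11^\top/k$ and $\varepsilon=40/k$. The hubs $h_1,\dots,h_k$ have covariance matrix
$$48(I-\Pi)+(k-2+\varepsilon)\Pi .$$
The target of the pair $i<j$ is $(h_i-h_j)/3$ plus independent normal noise of variance $1/3$.

We claim that $W$ describes a network of the same form. Its hubs have covariance matrix $50(I-\Pi)+\varepsilon\Pi$, and its targets are $0.3(h_i-h_j)$ plus noise of variance $3$. Direct computation gives Table 1, which verifies (1) with strict inequalities at the zeros.

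**Table 1:** Optimality conditions in the simple example.

| Entry | $W-\Sigma^\star$ | $\Theta_0=W^{-1}$ |
|---|---|---|
| hub, diagonal | $1$ | $0.03(k-1)+0.045-1/(50k)$ |
| target, diagonal | $1$ | $1/3$ |
| two hubs | $-1$ | $-1/200-1/(50k)$ |
| target and its first or second parent | $\mp1$ | $\mp1/10$ |
| target and another hub | $0$ | $0$ |
| two targets | $0$ or $\pm5/6$ | $0$ |

The matrix $\Theta_0$ has the true graph and the true signs, and each of its non-zero entries is smaller in absolute value than the corresponding entry of $\Theta^\star$. There are $k(2k-1)<4K$ non-zero parameters.

However, the vector $x$ that equals $1/\sqrt{40}$ on the hubs and zero elsewhere satisfies (4) with
$$\lambda=1+k(k-2)/40\ge cK .$$
The limit of gdf is therefore at least $cK^2$. For $k=100$ there are $19{,}900$ non-zero parameters and, in the limit, more than $60{,}000$ degrees of freedom.

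The targets keep all links between hubs active with the same sign. The penalty then lowers every covariance between hubs by the full amount $\rho$, which almost removes the variance of their sum.

## 3 Finite-sample bounds

### 3.1 Upper bounds

Suppose that all variances are at most one. Each entry of $\bar S-\bar\Sigma^\star$ is then an average of $N$ independent centred variables with bounded sub-exponential norm. Bernstein's inequality gives, for $u>0$,
$$P(\|\bar S-\bar\Sigma^\star\|_{\max}>u)\le 2M\exp\{-cN\min(u,u^2)\}. \tag{5}$$

**Theorem 1.** *Suppose that all variances are at most one, and let $\rho>0$.*

*(a) In every model, $\mathrm{gdf}\le CK\rho^{-1}\{\sqrt{N\log(2M)}+\log(2M)\}$.*

*(b) In every model, $\mathrm{gdf}\le K^2/\rho$. If $N\ge4K$, then also $\mathrm{gdf}\le 2K^2$.*

*(c) In the fGGM with $N\ge\log(2M)$, we have $\mathrm{gdf}\le CTp^2/\rho^2$.*

*Proof.* By (2), $\langle\hat\Theta,\Sigma^\star-S\rangle\le(K/\rho)\|\bar S-\bar\Sigma^\star\|_{\max}$. Integrating (5) proves (a).

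For the other parts, let $z\sim N(0,\Sigma^\star)$ be independent of the data and put $X_i=(zy_i^\top+y_iz^\top)/2$. We show that
$$\mathrm{gdf}\le\frac1N\sum_{i=1}^NE\,\mathrm{tr}(\hat\Theta X_i'\hat\Theta X_i') \tag{6}$$
holds both for $X_i'=X_i$ and for $X_i'=\bar X_i$.

First replace $\|\Theta\|_1$ by the smooth convex function $\psi(\Theta)=\sum_{ij}(\theta_{ij}^2+\delta^2)^{1/2}$. The analogue of (2) gives $\|\hat\Theta\|_1\le K/\rho+K^2\delta$. The estimator is now smooth in $S$, with derivative $-J$, where
$$\langle X,JX\rangle=\max_{\Delta\in\mathcal L}\left\{2\langle X,\Delta\rangle-\mathrm{tr}(\hat\Theta^{-1}\Delta\hat\Theta^{-1}\Delta)-\rho\nabla^2\psi(\hat\Theta)[\Delta,\Delta]\right\}.$$
The right side is unchanged if $X$ is replaced by any symmetric $X'$ with the same projection onto $\mathcal L$. Dropping the last term and maximizing over all symmetric $\Delta$ gives
$$\langle X,JX\rangle\le\mathrm{tr}(\hat\Theta X'\hat\Theta X').$$

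The derivative of $y_i\mapsto\hat\Theta y_i$ in direction $z$ is $\hat\Theta z-(2/N)(JX_i)y_i$. Gaussian integration by parts (Stein, 1981) therefore gives
$$E\,y_i^\top\hat\Theta y_i=E\langle\hat\Theta,\Sigma^\star\rangle-\frac2N E\langle X_i,JX_i\rangle .$$
Summing over $i$ proves (6) for the smoothed estimator. As $\delta\to0$ the objectives converge uniformly, so their minimizers converge to the sglasso estimate. Dominated convergence completes the proof of (6).

Since $\mathrm{tr}(\hat\Theta X_i\hat\Theta X_i)\le(z^\top\hat\Theta z)(y_i^\top\hat\Theta y_i)$, equations (6) and (2) give
$$\mathrm{gdf}\le K\,E\langle\hat\Theta,\Sigma^\star\rangle.$$
By (2) the last expectation is at most $K/\rho$, and it is also at most $K+2\,\mathrm{gdf}/N$. This proves (b).

For (c), let $D=I_T\otimes\hat A$ be the block diagonal part of $\hat\Theta$. Changing the sign of every variable at odd times shows that $2D-\hat\Theta\succeq0$. Hence
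$$\mathrm{tr}(\hat\Theta\bar X_i\hat\Theta\bar X_i)\le4\|D^{1/2}\bar X_iD^{1/2}\|_F^2 .$$
Put $u_i^2=(z^\top Dz)(y_i^\top Dy_i)$. By the Cauchy–Schwarz inequality, each diagonal block of $D^{1/2}\bar X_iD^{1/2}$ has Frobenius norm at most $u_i/T$. If $T\ge2$, each of its $2(T-1)$ lag-one blocks has norm at most $u_i/(T-1)$. The last display is thus at most $20u_i^2/T$. As $\|D\|_1\le K/\rho$, we obtain
$$\mathrm{gdf}\le\frac{20}T\,E\{\langle D,\Sigma^\star\rangle\langle D,\bar S\rangle\}\le\frac{20K^2}{T\rho^2}\,E\|\bar S\|_{\max}.$$
The last expectation is at most $C$ by (5). □

### 3.2 Lower bounds

For finite $N$ the estimator is not approximately linear in the directions that matter, so (3) cannot be used. The next lemma requires only the population solution $\Theta_0$.

**Lemma 1.** *Let $\mathcal D$ be a non-empty compact set of matrices $\Delta\in\mathcal L$ with $\|W^{1/2}\Delta W^{1/2}\|\le1/2$ and $|\Delta_{ij}|\le|(\Theta_0)_{ij}|$ for $i\neq j$. Then*
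$$\mathrm{gdf}\ge\frac N2\,E\max_{\Delta\in\mathcal D}\left\{\langle\Delta,\Sigma^\star-S\rangle-\|W^{1/2}\Delta W^{1/2}\|_F^2\right\}. \tag{7}$$
*In particular, if $xx^\top\in\mathcal L$ satisfies (4) and $|x_ix_j|\le5|(\Theta_0)_{ij}|$ for $i\ne j$, then*
$$\mathrm{gdf}\ge c\min(\lambda^2,\lambda\sqrt N). \tag{8}$$

*Proof.* The optimality of $\Theta_0$ and $\hat\Theta$ gives, for every $\Delta\in\mathcal D$,
$$\begin{aligned}\langle\hat\Theta,\Sigma^\star-S\rangle&=F_{\Sigma^\star}(\hat\Theta)-F_S(\hat\Theta)\ \ge\ F_{\Sigma^\star}(\Theta_0)-F_S(\Theta_0+\Delta)\\&=\langle\Theta_0+\Delta,\Sigma^\star-S\rangle-\{F_{\Sigma^\star}(\Theta_0+\Delta)-F_{\Sigma^\star}(\Theta_0)\}.\end{aligned}$$
Adding $\Delta$ reverses no sign and creates no new non-zero entry. By (1), the term in braces therefore equals $\mathrm{tr}\,\tilde\Delta-\log\det(I+\tilde\Delta)$, where $\tilde\Delta=W^{1/2}\Delta W^{1/2}$. This is at most $\|\tilde\Delta\|_F^2$, because $u-\log(1+u)\le u^2$ for $u\ge-1/2$. Maximizing over $\Delta$ and using $ES=\Sigma^\star$ proves (7).

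For (8), take $\Delta=\eta xx^\top$ with $|\eta|\le1/5$. The expression in braces in (7) becomes $\eta\lambda\zeta-\eta^2$, where $\zeta$ is distributed as $1-\chi^2_N/N$. The second and fourth moments of $\zeta$ give $E|\zeta|\ge c/\sqrt N$ by Hölder's inequality. Now choose $\eta=\mathrm{sign}(\zeta)\min(1/5,\lambda E|\zeta|/2)$. □

**Theorem 2.** *The following statements hold for every $N\ge1$.*

*(a) Let $K=k(k+1)/2$ with $k\ge3$, and let $\rho\le1/49$. There are a model with five parameters and a distribution in it, with variances at most one, for which $\mathrm{gdf}\ge c\min(K^2,K\sqrt N)$.*

*(b) Let $K=q^2$, where $q\ge7$ is a prime with $q\equiv3\pmod 4$, and let $\rho=1/K$. There are a model with three parameters and a distribution in it, with all eigenvalues of $\Sigma^\star$ in $[1/4,2]$, for which $\mathrm{gdf}\ge c\min(K,\sqrt{KN})$.*

*Proof.* For (a), use the example of Section 2.3. The five classes are the hub diagonal, the target diagonal, the links between hubs, and the links from targets to their first and to their second parents. This model contains $\Theta^\star$, $\Theta_0$ and $xx^\top$, so $\Theta_0$ is still the population solution. Table 1 shows that (8) applies. All variances are at most $49$, so we may multiply $\Sigma^\star$ by $\rho$.

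For (b), index the variables by the affine plane over the field with $q$ elements, and put $m=(q+1)/4$. Let $T_1=I$. Let $T_2$ join two points when the line through them has one of $m$ fixed directions, and let $T_3$ join all other pairs. These are the classical Latin square graphs. The pair $(T_2,T_3)$ has three joint eigenspaces, with eigenvalues
$$(m(q-1),\,3m(q-1)),\qquad(q-m,\,-3m),\qquad(-m,\,q-3m).$$
The first eigenspace consists of the constant vectors. The model is the span of the three spectral projections, so it is closed under inversion.

Put
$$\Theta_0=I+(6T_2-T_3)/(8q),\qquad Z=I+T_2-T_3,\qquad\Sigma^\star=\Theta_0^{-1}-Z/K.$$
Then (1) holds at $S=\Sigma^\star$. The first eigenvalue of $\Theta_0$ is $\vartheta=1+3(K-1)/(32q)\le q/4$, and the other two lie in $[3/4,7/4]$. The eigenvalues of $Z$ are $(3-K)/2$, $3(q+1)/2$ and $(3-q)/2$. It follows that those of $\Sigma^\star$ lie in $[1/4,2]$.

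The vector $x=\sqrt{\vartheta/K}\,1$ satisfies (4) with $\lambda=1+\vartheta(K-3)/(2K)\ge c\sqrt K$. Since $x_ix_j\le1/(4q)$, inequality (8) applies. □

For fixed $\rho$, part (a) matches Theorem 1 up to a constant at every sample size. Part (b) shows that the bounded eigenvalue assumption of Vinciotti et al. (2016) does not make the count reliable for general equality constraints.

## 4 The worst case for factorial models

Let $R$ be the supremum of $\mathrm{gdf}/E\,\mathrm{df}_1$ over all distributions in the fGGM whose variances are at most one.

**Theorem 3.** *There are absolute constants $p_0,C_0\ge1$ such that, for all $T\ge1$, $p\ge p_0$, $0<\rho\le1/200$ and $N\ge C_0\rho^{-2}\log p$,*
$$c\,T\min\left\{p,\ \frac{\sqrt N}\rho,\ \sqrt N p^{1/4}\right\}\ \le\ R\ \le\ C\,T\min\left\{\frac p{\rho^2},\ \frac{\sqrt{N\log p}}\rho\right\}.$$
*For $T=1$, the term $p/\rho^2$ may be replaced by $p$. The lower bound holds for a distribution with at most $8p$ non-zero parameters, for which $E\,\mathrm{df}_1\le5p$.*

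*Proof.* The diagonal of $\hat A$ is positive, so $\mathrm{df}_1\ge p$. The upper bound then follows from Theorem 1(a) and (c). For $T=1$, Theorem 1(b) gives $R\le2p$ when $N\ge4p$. When $N<4p$, we already have $\sqrt{N\log p}/\rho\le N<4p$.

For the lower bound we extend the example of Section 2.3. A Hadamard pattern of signs makes the fitted variance small in many directions at once, and strong temporal dependence stops the noise in these directions from averaging out. The construction uses tuning parameter one and is rescaled in Step 4.

Let $n\ge1$ be the largest power of four with $\sqrt n\le1/(200\rho)$ and $200n\le\sqrt p$. Put $g=\lfloor\sqrt p/(2n)\rfloor$ and $k=ng$. Then
$$g\ge100,\qquad p/16\le k^2\le p/4,\qquad\sqrt n\ge c\min(\rho^{-1},p^{1/4}),\qquad n\le N. \tag{9}$$

*Step 1: a module.* Let $H_4=2I_4-11^\top$, and let $H$ be the Kronecker power of $H_4$ of size $n$, with $H=1$ if $n=1$. The matrix $H$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=nI$. Its eigenvalue $\sqrt n$ therefore has multiplicity $r=(n+\sqrt n)/2$. Define
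$$\mu=g\sqrt n,\qquad\alpha=100\sqrt n,\qquad\varepsilon=1000/\mu,\qquad\sigma^2=\mu-2+\varepsilon,$$
$$Q=H\otimes1_g1_g^\top,\qquad\Pi=I_n\otimes1_g1_g^\top/g,\qquad P=(\Pi+Q/\mu)/2 .$$
The matrices $P$, $\Pi-P$ and $I-\Pi$ are mutually orthogonal projections, and $0.98\mu\le\sigma^2\le1.08\mu$.

A module has $k$ hubs $h_1,\dots,h_k$, arranged in $n$ groups of size $g$, with covariance matrix
$$\Sigma_h=\alpha(I-\Pi)+\sigma^2\Pi .$$
Two hubs in the same group have covariance $v=(\sigma^2-\alpha)/g$, where $|v|\le\sqrt n$. Hubs in different groups are uncorrelated, and each hub has variance $\alpha+v$.

Every pair $i<j$ of hubs has $m_{ij}$ targets, where $m_{ij}=\sqrt n$ within a group and $m_{ij}=1$ otherwise. Each of these targets is $(h_i-q_{ij}h_j)/10$ plus independent standard normal noise.

Let $\Sigma$ be the covariance matrix of the module. Let $\mathcal G$ consist of the diagonal, all pairs of hubs, and all pairs formed by a target and one of its parents. The module has at most $k^2$ genes, and $\mathcal G$ has at most four parameters per gene.

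*Step 2: the selected graph.* We claim that the graphical lasso for one module vanishes outside $\mathcal G$ whenever $\|S-\Sigma\|_{\max}\le1/8$. As in the primal-dual witness method of Ravikumar et al. (2011), we solve the problem restricted to $\mathcal G$ and check the remaining conditions in (1).

Let $V$ be the inverse of the restricted solution and put $D=V-\Sigma$. Then $|D_{ij}|\le9/8$ on $\mathcal G$, so the hub block of $V$ differs from $\alpha I$ by at most $0.03\alpha$ in each entry.

Fix a target $e$ with parents $\pi=\{i,j\}$. The zeros of $V^{-1}$ and $\Sigma^{-1}$ imply that, for all $l\ne e$,
$$V_{el}=\hat\beta^\top V_{\pi l},\qquad\Sigma_{el}=\beta^\top\Sigma_{\pi l},$$
where $\beta=(1,-q_{ij})^\top/10$ and $\hat\beta\in\mathbb R^2$. Taking $l\in\pi$ gives $V_{\pi\pi}(\hat\beta-\beta)=D_{\pi e}-D_{\pi\pi}\beta$. Hence
$$\|\hat\beta-\beta\|_{\max}\le\frac{1.2\cdot9/8}{0.94\alpha}\le\frac{1.5}\alpha,\qquad\|\hat\beta\|_1\le0.23 .$$

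For a hub $l\notin\pi$,
$$|D_{el}|=|\beta^\top D_{\pi l}+(\hat\beta-\beta)^\top V_{\pi l}|\le0.2\cdot\tfrac98+3\cdot0.03<0.32 .$$
For another target $l$, the entries of $D_{\pi l}$ are therefore at most $9/8$ in absolute value, and those of $\Sigma_{\pi l}$ are at most $0.102\alpha$. Thus
$$|D_{el}|=|\hat\beta^\top D_{\pi l}+(\hat\beta-\beta)^\top\Sigma_{\pi l}|\le0.23\cdot\tfrac98+3\cdot0.102<0.57 .$$
Consequently $|V_{el}-S_{el}|<1$ outside $\mathcal G$, which proves the claim.

*Step 3: the population solution.* We identify the fitted covariance matrix of a module at $S=\Sigma$. Give its hubs the covariance matrix
$$W_h=\Sigma_h+2I-Q=(\alpha+2)(I-\Pi)+\varepsilon P+(2\mu+\varepsilon)(\Pi-P). \tag{10}$$

For a pair $\pi=\{i,j\}$, the vector $b=(1,-q_{ij})^\top$ is an eigenvector of $\Sigma_{\pi\pi}$ with eigenvalue $s\in\{\alpha,\alpha+v\}$, so $s\ge99$. It is an eigenvector of $(W_h)_{\pi\pi}$ with eigenvalue $s+2$. Let each target of this pair be $a_{ij}(h_i-q_{ij}h_j)$ plus independent noise of variance $\tau_{ij}^2$, where
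$$a_{ij}=\frac{s/10-1}{s+2}\ge0.088,\qquad\tau_{ij}^2=2+\frac{0.44s-2}{s+2}\in(2,\,2.5).$$

The difference between the resulting covariance matrix and $\Sigma$ equals $1$ on the diagonal, $-q_{ij}$ between hubs, and $-b$ between a target and its parents. We must check that these are the signs of its inverse $A_0$.

The entries of $A_0$ between a target and its parents are $-a_{ij}b/\tau_{ij}^2$, as required. Between two hubs,
$$(A_0)_{ij}=(W_h^{-1})_{ij}-q_{ij}m_{ij}a_{ij}^2/\tau_{ij}^2,\qquad a_{ij}^2/\tau_{ij}^2\ge0.003 .$$
The $(i,j)$ entries of $\Pi$, $P$ and $\Pi-P$ are at most $m_{ij}/\mu$ in absolute value. By (10) and $\mu\ge100$,
$$|(W_h^{-1})_{ij}|\le\frac{m_{ij}}\mu\left(\frac1{100}+\frac\mu{1000}+\frac1{200}\right)\le0.002\,m_{ij}.$$
It follows that
$$-q_{ij}(A_0)_{ij}\ge1/1000\quad\text{for all distinct hubs }i,j. \tag{11}$$
Hence $A_0$ solves the restricted problem and, by Step 2, the unrestricted one.

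*Step 4: the time course.* Let $L$ be the adjacency matrix of the path on $T$ vertices. Its eigenvalues are simple, its norm is $2\cos\{\pi/(T+1)\}$, and the squared entries of its unit eigenvectors are at most $2/(T+1)$.

Let $\Gamma$ be the multiple of $(uI-L)^{-1}$ with trace $T$. We take $u>\|L\|$ so close to $\|L\|$ that the largest of the eigenvalues $\gamma_1,\dots,\gamma_T$ of $\Gamma$ satisfies $\gamma_1\ge T/2$. Then $\Gamma_{tt}\le2$ and, for $T\ge2$,
$$\Big|\frac1{T-1}\sum_{t<T}\Gamma_{t,t+1}\Big|\le\frac T{T-1}\cos\frac\pi{T+1}\le\frac32 . \tag{12}$$

Let $f_1,\dots,f_T\in\mathbb R^{4n}$ be such that their $4n$ coordinate series are independent $N(0,\Gamma)$ vectors. Let $O=(H_4\otimes H)/(2\sqrt n)$, which is orthogonal. We use four modules, whose $4k$ hubs at time $t$ are
$$\sqrt\alpha\,\{I_4\otimes(I-\Pi)\}\xi_t+\sigma\,(O^tf_t)\otimes1_g/\sqrt g .$$
Here $O^t$ is the $t$-th power of $O$, and the $\xi_t$ are standard normal vectors, independent of each other and of the $f_t$. The targets are formed from the hubs as in Step 1, with fresh noise at every time. All remaining genes are independent standard white noise.

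The matrix $\Gamma^{-1}$ is tridiagonal with constant diagonals, and $f_t^\top f_{t+1}=(O^tf_t)^\top O^{-1}(O^{t+1}f_{t+1})$. The concentration matrix therefore belongs to the fGGM. It has at most $4p$ non-zero parameters at lag zero and at most $16k^2\le4p$ at lag one.

The lag-zero block of $\bar\Sigma^\star$ is block diagonal, with four copies of $\Sigma$ and an identity block. By (12), its lag-one entries between hubs are at most $3\sigma^2/(4\mu)\le0.81$ in absolute value. The same bound holds for entries involving targets, because $\|\beta\|_1\le1$.

Suppose that $\|\bar S-\bar\Sigma^\star\|_{\max}\le1/8$. Let $\hat A$ be the block diagonal matrix obtained by fitting each module and each remaining gene separately to the lag-zero block of $\bar S$. All entries of $\bar S$ between these blocks, and all its lag-one entries, are less than one in absolute value. Thus $I_T\otimes\hat A$ satisfies (1), and Step 2 gives $\mathrm{df}_1\le4p$. In particular, $\Theta_0$ is block diagonal, with block $A_0$ for each module at each time.

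All variances are at most $103\sqrt n\le1/\rho$, so multiplication of $\Sigma^\star$ by $\rho$ gives an admissible distribution for tuning parameter $\rho$. By (5), if $C_0$ is large enough,
$$E\,\mathrm{df}_1\le4p+2M^2\exp(-cN\rho^2)\le5p. \tag{13}$$

*Step 5: the degrees of freedom.* We return to the scale in which the tuning parameter is one. Let $U$ be an $n\times r$ matrix with orthonormal columns and $HU=\sqrt nU$. Define the set of symmetric $r\times r$ matrices
$$\mathcal K=\{\eta:\ \|\eta\|\le1/2,\ \|U\eta U^\top\|_{\max}\le n^{-1/2}\}$$
and the function
$$\Phi(X)=\max_{\eta\in\mathcal K}\{\langle\eta,X\rangle-\|\eta\|_F^2\}.$$
This function is convex and even, so it is non-decreasing along rays from the origin.

For $\eta\in\mathcal K$, let $\Delta\in\mathcal L$ equal $\varepsilon^{-1}(U\eta U^\top)\otimes1_g1_g^\top/g$ on the hub block of every module at every time, and zero elsewhere. Its entries are at most $1/(\varepsilon\mu)=1/1000$ in absolute value.

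By (10), the non-zero eigenvalues of $W^{1/2}\Delta W^{1/2}$ are those of $\eta$, each repeated $4T$ times. Together with (11), this shows that Lemma 1 applies to these matrices, with $\|W^{1/2}\Delta W^{1/2}\|_F^2=4T\|\eta\|_F^2$.

Put $\lambda=\sigma^2/\varepsilon$. Since $O$ commutes with $I_4\otimes U\eta U^\top$, one replicate $y$ satisfies
$$y^\top\Delta y=\lambda\sum_tf_t^\top(I_4\otimes U\eta U^\top)f_t.$$
Expanding the series $f$ in the eigenvectors of $\Gamma$ gives
$$\langle\Delta,\Sigma^\star-S\rangle=4\lambda\sum_{j=1}^T\gamma_j\langle\eta,I-S_j\rangle,$$
where $S_1,\dots,S_T$ are independent and each is the empirical covariance matrix of $4N$ standard normal vectors in $\mathbb R^r$.

We now use (7), Jensen's inequality conditionally on $S_1$, and $\gamma_1\ge T/2$. This yields
$$\mathrm{gdf}\ge2NT\,E\,\Phi\{\lambda(I-S_1)/2\}\ge c\,T\min\{(\lambda n)^2,\ \lambda n\sqrt{Nn}\},$$
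where the second inequality is Lemma 2 in the Appendix. Finally, $\lambda n\ge0.98k^2/1000\ge cp$, so
$$\mathrm{gdf}\ge c\,Tp\min(p,\sqrt{Nn}).$$
Combining this with (9) and (13) proves the lower bound. □

Table 2 lists the regimes in which the two bounds agree, exactly or up to $\sqrt{\log p}$. In the last one, an estimate with $O(p)$ non-zero parameters has nearly as many degrees of freedom as there are measurements, namely $NTp$.

**Table 2:** Order of the worst-case ratio $R$, under the assumptions of Theorem 3.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $\rho$ fixed, $N\ge p^2$ | $pT$ | $pT$ |
| $\rho$ fixed, $N\le p^2$ | $T\sqrt N$ | $T\sqrt{N\log p}$ |
| $T=1$, $N\ge\max(\rho^2p^2,p^{3/2})$ | $p$ | $p$ |
| $T=1$, $\rho\ge p^{-1/4}$ | $\min(p,\sqrt N/\rho)$ | $\min(p,\sqrt{N\log p}/\rho)$ |
| $\rho=\sqrt{C_0\log p/N}$, $N\le\sqrt p$ | $NT/\sqrt{\log p}$ | $NT$ |

## 5 Conclusions

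We have shown that no constant multiple of the expected number of non-zero parameters bounds the generalized degrees of freedom of the sglasso estimator. For the fGGM with a fixed small tuning parameter and bounded variances, the worst-case ratio grows with the number of replicates until it reaches order $pT$. A large sample therefore does not justify the count. Nor does consistent selection: in the example of Section 2.3 the true graph and signs are recovered with probability tending to one.

These are worst-case results, and the constants in Theorem 3 are too large to say anything about an experiment with a few dozen genes. They also concern the bias correction at a given $\rho$. The fits in our examples are themselves strongly biased, and we do not claim that a criterion based on the count must select a poor tuning parameter.

Three questions remain open. We do not know whether the factor $\sqrt{\log p}$ in Theorem 3 is necessary, or what the exact dependence on $\rho$ is outside the regimes of Table 2. We also do not know whether the ratio stays bounded in large samples for the unconstrained graphical lasso when the eigenvalues of $\Sigma^\star$ are bounded above and below. The networks of Theorem 3 do not satisfy that condition, while Theorem 2(b) shows that it is not sufficient under general equality constraints.

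## Appendix

### A lower bound for $E\,\Phi$

We use three published facts.

1. An $a\times b$ matrix of independent standard normal variables, with $a\ge b$, has expected largest singular value at most $\sqrt a+\sqrt b$ and expected smallest singular value at least $\sqrt a-\sqrt b$ (Davidson and Szarek, 2001).
2. A centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures (Royen, 2014).
3. If $G$ is a standard normal vector and $\mathcal C$ is closed, then $E\,\mathrm{dist}^2(G,\mathcal C)\le2\log\{1/P(G\in\mathcal C)\}$. This is the transportation inequality of Talagrand (1996), applied to the law of $G$ conditioned on $\mathcal C$.

The idea of projecting a Gaussian vector onto a convex set of not too small measure is taken from Rothvoss (2017).

**Lemma 2.** *Let $U$, $\mathcal K$, $\Phi$ and $S_1$ be as in Step 5, so that $n/2\le r\le n\le N$. For every $\lambda>0$,*
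$$E\,\Phi\{\lambda(I-S_1)/2\}\ge c\,n^2\min\{\lambda^2/N,\ \lambda/\sqrt{Nn}\}.$$

*Proof.* Let $S_1'$ be an independent copy of $S_1$. Since $\Phi$ is convex and even, the left side is at least $E\,\Phi\{\lambda(S_1'-S_1)/4\}$.

Rotating each pair of observations by $45$ degrees shows that $S_1'-S_1$ has the law of $(X_1^\top X_2+X_2^\top X_1)/(4N)$, where $X_1$ and $X_2$ are independent $4N\times r$ standard normal matrices. Further, $X_1^\top X_2$ has the law of $(X_1^\top X_1)^{1/2}G_0$, where $G_0$ is an independent $r\times r$ standard normal matrix.

By orthogonal invariance, $E(X_1^\top X_1)^{1/2}=\kappa I$, and Fact 1 gives $\kappa\ge2\sqrt N-\sqrt r\ge\sqrt N$. Jensen's inequality with respect to $X_1$ now yields
$$E\,\Phi\{\lambda(I-S_1)/2\}\ge E\,\Phi(uG),\qquad u=\frac\lambda{8\sqrt N},\qquad G=\frac{G_0+G_0^\top}2 .$$
The matrix $G$ is a standard normal vector in the space of symmetric matrices with the Frobenius norm. This space has dimension $d=r(r+1)/2\ge\max(1,n^2/8)$.

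Let $\mathcal C=40\sqrt n\,\mathcal K$. By Fact 1 and Markov's inequality, $P(\|G\|\le20\sqrt n)\ge0.9$. Each entry of $UGU^\top$ is normal with variance at most one. Fact 2 therefore gives
$$P(G\in\mathcal C)\ge0.9\,(1-2e^{-800})^{n^2},$$
and Fact 3 gives $E\,\mathrm{dist}^2(G,\mathcal C)\le d/2$. If $G^*$ is the point of $\mathcal C$ nearest to $G$, then
$$E\{2\langle G^*,G\rangle-\|G^*\|_F^2\}=E\|G\|_F^2-E\,\mathrm{dist}^2(G,\mathcal C)\ge d/2 .$$

Put $t=\min\{u/2,\,1/(40\sqrt n)\}$. Then $tG^*\in\mathcal K$, so
$$\Phi(uG)\ge tu\langle G^*,G\rangle-t^2\|G^*\|_F^2\ge\frac{tu}2\{2\langle G^*,G\rangle-\|G^*\|_F^2\}.$$
Taking expectations gives $E\,\Phi(uG)\ge tud/4$, which is the required bound. □
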